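# Sharp truncation error bounds for Whittaker–Kotel'nikov–Shannon approximation of oversampled φ-sub-Gaussian processes and fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study truncated sampling sums of a bandlimited φ-sub-Gaussian process, sampled above the Nyquist rate, on an interval $[0,T]$ inside the sampled range. The φ-sub-Gaussian norms of the process are assumed bounded, but it need be neither stationary nor strictly φ-sub-Gaussian. We prove explicit tail bounds for the $L_p$ and uniform errors, with no entropy factor. For probability levels below $1/2$, and apart from very short intervals and sums, stationary processes attain the uniform bound up to a shift in the number of terms that depends only on the oversampling ratio. For fields on $\mathbb R^d$ with spectrum in a cube, we find the exact asymptotics of the worst-case uniform accuracy on $[0,T]^d$, $T\ge1/2$, at reliability $1-\delta$. It holds when $T^{d-1}/\delta$ and the distance from the window to the last sample both tend to infinity.

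*Keywords:* sampling theorem, truncation error, uniform approximation, sub-Gaussian process, bandlimited random field, sharp constant.

*MSC:* 94A20, 60G17, 60G60, 60E15.

## 1. Introduction

A bandlimited signal is determined by its equispaced samples, but a computation can use only finitely many of them. For a random signal, one asks how many terms of the Whittaker–Kotel'nikov–Shannon (WKS) series keep the error below $\varepsilon$ on a whole interval with probability at least $1-\delta$.

We measure time in sampling steps. Thus the signal $X$ is bandlimited to $[-\Lambda,\Lambda]$ with $0<\Lambda<\pi$, and it is approximated by

$$X_n(t)=\sum_{k=-n}^n\frac{\sin\pi(t-k)}{\pi(t-k)}\,X(k).\tag{1}$$

For samples at the points $k\pi/\omega$, replace $T$ by $\omega T/\pi$ and $\Lambda$ by $\pi\Lambda/\omega$ in the uniform bounds below.

Mean-square bounds for $X(t)-X_n(t)$ go back to Belyaev [1] and Piranashvili [12]. Boche and Mönich [3] studied mean-square convergence without oversampling. For bounded deterministic signals, Yao and Thomas [14] obtained a pointwise bound by contour integration, and multidimensional deterministic bounds are given in [11]. Other reconstruction formulas converge exponentially fast between the central samples; see Chen and Zhang [5] for random processes and Huang and Zhang [7] for the optimal deterministic rate. This article, including its optimality statements, concerns the classical sum (1).

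The closest earlier work is by Kozachenko and Olenko [8]. For stationary strictly φ-sub-Gaussian processes, they bounded the tails of the error in $L_p([0,T])$ and, by an entropy method, in the uniform norm [8, Theorem 7]. Their uniform bound requires $n$ of order at least $T/\varepsilon$, and no lower bound is given. The $L_p$ result was extended to non-bandlimited processes in [9]. Both papers leave random fields open. We know of no later improvement of the uniform bound.

Throughout, we write

$$N=n+\tfrac12,\qquad c=\cos\frac\Lambda2,\qquad N'=N+6c^{-3},\qquad \kappa_x(t)=\frac1{2\pi c}\Big(\frac1{x-t}+\frac1{x+t}\Big),\quad |t|<x.$$

Our main result for processes is Theorem 3. If $X$ is bandlimited, its φ-sub-Gaussian norms are at most $\tau$, and $T<N$, then

$$\mathbf P\Big\{\sup_{[0,T]}|X-X_n|\ge\varepsilon\Big\}\le\Pi_\varphi\Big(\frac{\varepsilon}{\tau\kappa_N(T)}\Big)\le2\exp\Big\{-\varphi^*\Big(\frac{\varepsilon}{\tau\kappa_N(T)}\Big)\Big\}.$$

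Here $\Pi_\varphi$ is the largest possible two-sided tail of a *single* φ-sub-Gaussian variable of norm at most one. This improves on [8] in four ways.

* Stationarity and strict φ-sub-Gaussianity are not needed.
* The entropy factor disappears, and the argument of $\varphi^*$ grows by a factor of at least $4+4(1-\Lambda/\pi)T$. At fixed reliability, $n=T+O(1/\varepsilon)$ suffices.
* If $T\ge1/2$ and $N>\pi/(2\Lambda)$, the first bound with $N'$ in place of $N$, capped at $1/2$, is a *lower* bound for the worst case. This holds already in the class considered in [8].
* The method extends to fields. Theorem 6 gives the worst-case uniform accuracy on $[0,T]^d$, $T\ge1/2$, with its exact constant, as $N-T\to\infty$ and $T^{d-1}/\delta\to\infty$.

The starting point is the contour integral used in [14]. We rewrite it as a Laplace transform and dominate the whole error path by one random variable, whose moments are controlled by the one-dimensional distributions of $X$.

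Section 2 proves this domination. Section 3 collects facts on φ-sub-Gaussian variables. Sections 4 and 5 treat $L_p$ and uniform approximation, Section 6 treats fields, and Section 7 lists open questions. The letter $C$ stands for constants whose value may change from line to line.

## 2. Stochastic sampling of bandlimited processes

This section contains the part of the argument that does not depend on the distribution of the process. The definitions are given on $\mathbb R^d$ for later use.

Let $B^d_\Lambda$ be the space of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy $|f(z)|\le C\exp(\Lambda\sum_j|\Im z_j|)$. Put $\|f\|_\infty=\sup_{\mathbb R^d}|f|$. We use the following classical facts; see [2] for $d=1$, and apply them in each variable when $d>1$.

* One can take $C=\|f\|_\infty$, so $B_\Lambda^d$ is closed under uniform convergence on $\mathbb R^d$. The Fourier transforms of its elements are supported in $[-\Lambda,\Lambda]^d$.
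* Bernstein's inequality: $\|\partial^\alpha f\|_\infty\le\Lambda^{|\alpha|}\|f\|_\infty$.
* The Duffin–Schaeffer inequality [6]: $|f(x+iy)|\le\|f\|_\infty\cosh\Lambda y$ for $f\in B_\Lambda^1$.

As in Zakai [15] and Lee [10], bandlimitedness is defined through the covariance.

**Definition 1.** A real random field $X(t)$, $t\in\mathbb R^d$, is *bandlimited* if $\sup_t\mathbf EX(t)^2<\infty$ and $t\mapsto\mathbf EX(t)X(s)$ belongs to $B_\Lambda^d$ for every $s$.

Every wide-sense stationary process with spectrum in $[-\Lambda,\Lambda]$ is bandlimited. We always work with the continuous modification provided by Lemma 1. A function $G$ on $[0,\infty)$ is called *admissible* if it is convex, non-decreasing and continuously differentiable.

**Theorem 1.** *Let $X$ be a bandlimited process on $\mathbb R$ and $0\le T<N$. There is a random variable $Z_T\ge0$ such that, with probability one,*

$$|X(t)-X_n(t)|\le|\sin\pi t|\,\kappa_N(T)\,Z_T\qquad\text{for all }t\in[0,T],\tag{2}$$

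*and, for every admissible $G$,*

$$\mathbf EG(Z_T^2)\le\sup_{t\in\mathbb R}\mathbf EG(X(t)^2).\tag{3}$$

*Remark 1.* With $G(x)=x$ we obtain $\mathbf E\sup_{[0,T]}|X-X_n|^2\le\kappa_N(T)^2\sup_t\mathbf EX(t)^2$. In contrast to [8, Theorem 1], the supremum is inside the expectation.

The proof uses three lemmas. Fix $\Lambda_1\in(\Lambda,\pi)$ and put $H(z)=(1+|z|)^{d+1}\exp(\Lambda_1\sum_j|\Im z_j|)$.

**Lemma 1.** *A bandlimited field has a modification with entire paths such that $|X(z)|\le\Xi H(z)$, where $\mathbf E\Xi<\infty$. For every bounded real random variable $\eta$, the function $f_\eta(z)=\mathbf E\eta X(z)$ belongs to $B^d_\Lambda$.*

*Proof.* Let $\eta\in L_2(\Omega)$. Project $\eta$ onto the closed span of the variables $X(s)$ and approximate the projection by finite linear combinations. This exhibits $f_\eta$ on $\mathbb R^d$ as a uniform limit of elements of $B_\Lambda^d$, so it belongs to that space.

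Take a real Schwartz function $g$ whose Fourier transform equals $1$ near $[-\Lambda,\Lambda]^d$ and is supported in $[-\Lambda_1,\Lambda_1]^d$. Poisson summation gives $f(t)=\sum_{k\in\mathbb Z^d}f(k)g(t-k)$ for $f\in B_\Lambda^d$. Applying this to all $f_\eta$, we get

$$X(t)=\sum_kX(k)g(t-k),$$

where the series converges absolutely in $L_2(\Omega)$.

By the Paley–Wiener theorem, $|g(z)|\le C(1+|z|)^{-d-1}\exp(\Lambda_1\sum_j|\Im z_j|)$. Also $1+|k|\le(1+|z|)(1+|z-k|)$. Hence the series defines the required modification, with $\Xi=C\sum_k|X(k)|(1+|k|)^{-d-1}$. For bounded $\eta$, the function $\mathbf E\eta X(z)$ is entire by dominated convergence, so it is the entire extension of $f_\eta$. ∎

For a function of one variable, let $Rf=f-f_n$, with $f_n$ as in (1). For $s\ne0$ and $\varsigma=\operatorname{sgn}s$, define

$$U_sf=(-1)^n\varsigma\,c\int_{\mathbb R}\frac{f(\varsigma(N+iy))\,e^{-i|s|y}}{\cosh\pi y}\,dy,\qquad w_t(s)=\frac{e^{-N|s|+ts}}{2\pi c}.$$

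Then $\int_{\mathbb R} w_t(s)\,ds=\kappa_N(t)$. Let $\mu_t$ be the probability measure with density $w_t/\kappa_N(t)$. The substitution $y\to-y$ shows that $U_sf$ is real whenever $f$ is real on $\mathbb R$.

**Lemma 2.** *Let $f$ be entire with $|f(z)|\le C(1+|z|)^Ce^{\Lambda_1|\Im z|}$. Then*

$$Rf(t)=\sin\pi t\int_{\mathbb R}w_t(s)\,U_sf\,ds,\qquad -N<t<N,\tag{4}$$

$$|Rf(t)|\le|\sin\pi t|\,\kappa_N(T)\Big(\int|U_sf|^2\,\mu_T(ds)\Big)^{1/2},\qquad0\le t\le T<N.\tag{5}$$

*If $f\in B_\Lambda^1$, then $|U_sf|\le\|f\|_\infty$, and hence $|Rf(t)|\le|\sin\pi t|\,\kappa_N(t)\|f\|_\infty$.*

The last inequality is essentially the bound of Yao and Thomas [14].

*Proof.* We may assume that $t$ is not an integer. Integrate $f(z)\sin\pi t/(2\pi i(z-t)\sin\pi z)$ around the rectangle $|\Re z|\le N$, $|\Im z|\le M$. By the residue theorem the integral equals $Rf(t)$. The horizontal sides contribute $o(1)$ as $M\to\infty$, because $\Lambda_1<\pi$. Since $\sin\pi(N+iy)=(-1)^n\cosh\pi y$, we obtain

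$$Rf(t)=\frac{(-1)^n\sin\pi t}{2\pi}\int_{\mathbb R}\Big(\frac{f(N+iy)}{N-t+iy}-\frac{f(-N-iy)}{N+t+iy}\Big)\frac{dy}{\cosh\pi y}.\tag{6}$$

Substituting $(a+iy)^{-1}=\int_0^\infty e^{-(a+iy)s}ds$ with $a=N\mp t$ and applying Fubini's theorem gives (4).

Next, $w_t^2=w_{2t-T}\,w_T$. By the Cauchy–Schwarz inequality,

$$\Big|\int w_t(s)\,U_sf\,ds\Big|^2\le\kappa_N(2t-T)\,\kappa_N(T)\int|U_sf|^2\,\mu_T(ds).$$

For $t\in[0,T]$ we have $|2t-T|\le T$, so $\kappa_N(2t-T)\le\kappa_N(T)$. This proves (5).

The bound on $U_sf$ follows from the Duffin–Schaeffer inequality and the standard integral

$$\int_{\mathbb R}\frac{\cosh\nu y}{\cosh\pi y}\,dy=\frac1{\cos(\nu/2)},\qquad|\nu|<\pi,\tag{7}$$

taken at $\nu=\Lambda$. ∎

The next lemma is a convex duality argument.

**Lemma 3.** *Let $\Gamma f=\int\partial^\alpha f\,d\rho$, where $\rho$ is a complex measure on $\mathbb C^d$ with $\int H\,d|\rho|<\infty$. Suppose that $\Gamma f$ is real when $f$ is real on $\mathbb R^d$, and that $|\Gamma f|\le\|f\|_\infty$ on $B_\Lambda^d$. Then, for every bandlimited field $X$ and every admissible $G$,*

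$$\mathbf EG((\Gamma X)^2)\le\sup_t\mathbf EG(X(t)^2).$$

*Proof.* We may assume $G(0)=0$. The function $\Psi(x)=G(x^2)$ is even, convex and continuously differentiable, with $\Psi'(0)=0$. Put $v=\Gamma X\cdot\mathbf 1\{|\Gamma X|\le M\}$ and $\eta=\Psi'(v)$. Then $\eta$ is bounded. By Lemma 1, Cauchy's estimates and Fubini's theorem,

$$\mathbf E\eta v=\mathbf E\eta\,\Gamma X=\Gamma f_\eta\le\|f_\eta\|_\infty.$$

Convexity and evenness give $\Psi(X(t))\ge\Psi(v)+\eta(\pm X(t)-v)$ for both signs. Therefore

$$\mathbf E\Psi(X(t))\ge\mathbf E\Psi(v)+|f_\eta(t)|-\|f_\eta\|_\infty.$$

Take the supremum over $t$, and then let $M\to\infty$. ∎

*Proof of Theorem 1.* Put $Z_T^2=\int(U_sX)^2\,\mu_T(ds)$. Lemma 1 allows us to apply (5) to each path, which gives (2). By Lemma 2, every $U_s$ satisfies the hypotheses of Lemma 3. Jensen's inequality now yields

$$\mathbf EG(Z_T^2)\le\int\mathbf EG((U_sX)^2)\,\mu_T(ds)\le\sup_t\mathbf EG(X(t)^2).\qquad∎$$

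All our lower bounds come from sinusoids near the edge of the band.

**Lemma 4.** *Let $0<\nu<\Lambda$, $\cos\nu N=0$ and $f(t)=\sin\nu t$. Then $Rf(t)=\pm k_\nu(t)\sin\pi t$, with a sign independent of $t$, and*

$$k_\nu(t)\ge\frac{c}{\cos(\nu/2)}\,\kappa_{N+1/(2c^2)}(t),\qquad|t|\le N-1.\tag{8}$$

*If $N>\pi/(2\Lambda)$, then $\nu$ can be chosen so that $k_\nu(t)\ge\kappa_{N+5c^{-3}}(t)$ for $|t|\le N-1$.*

*Proof.* We have $f(N+iy)=-f(-N-iy)=\pm\cosh\nu y$. So (6) gives the stated form with

$$k_\nu(t)=\frac1{2\pi}\sum_{a=N\pm t}\int_{\mathbb R}\frac a{a^2+y^2}\,\frac{\cosh\nu y}{\cosh\pi y}\,dy.$$

By (7), $\cos(\nu/2)\cosh\nu y/\cosh\pi y$ is a probability density. Differentiating (7) twice shows that its second moment is

$$v=\frac1{2\cos^2(\nu/2)}-\frac14\le\frac1{2c^2}.$$

By Jensen's inequality in the variable $y^2$, the mean of $a/(a^2+y^2)$ is at least $a/(a^2+v)$. For $a\ge1$ this is at least $1/(a+v)$, which proves (8).

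If $N>\pi/(2\Lambda)$, then $N\ge3/2$, and the largest $\nu<\Lambda$ with $\cos\nu N=0$ is positive. It satisfies $\Lambda-\nu\le\pi/N$, so $\cos(\nu/2)\le c+\pi/(2N)$. It remains to note that, for $0<a\le2N$,

$$\Big(a+\frac1{2c^2}\Big)\Big(1+\frac\pi{2cN}\Big)\le a+\frac\pi c+\frac1{2c^2}+\frac\pi{4c^3}\le a+5c^{-3}.\qquad∎$$

## 3. φ-sub-Gaussian random processes

We recall the standard notions from [4, 8] and identify the extremal tail of a φ-sub-Gaussian variable.

Let $\varphi$ be an Orlicz N-function. This means that $\varphi$ is even, convex and increasing on $(0,\infty)$, that $\varphi(0)=0$, and that $\varphi(x)/x$ tends to $0$ at $0$ and to $\infty$ at $\infty$. We assume *Condition Q*: $\lim_{x\to0}\varphi(x)/x^2\in(0,\infty]$.

Let $\varphi^*(u)=\sup_\lambda(\lambda u-\varphi(\lambda))$, and let $\psi$ be the inverse of $\varphi^*$ on $[0,\infty)$. The function $\psi$ is increasing and concave with $\psi(0)=0$. Hence, for every fixed real $C$,

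$$\psi(L+C)/\psi(L)\to1\qquad\text{as }L\to\infty.\tag{9}$$

**Definition 2.** A centered variable $\xi$ belongs to $Sub_\varphi(\Omega)$ if, for some $a\ge0$, $\mathbf Ee^{\lambda\xi}\le e^{\varphi(a\lambda)}$ for all real $\lambda$. The least such $a$ is the norm $\tau_\varphi(\xi)$. A process is *strictly φ-sub-Gaussian*, or $SSub_\varphi(\Omega)$, with constant $C_X$ if $\tau_\varphi(\xi)\le C_X(\mathbf E\xi^2)^{1/2}$ for all finite linear combinations $\xi$ of its values.

**Definition 3.** Fix $\tau>0$. The class $\mathcal K_d$ consists of all bandlimited fields on $\mathbb R^d$ with $\sup_t\tau_\varphi(X(t))\le\tau$. The class $\mathcal S$ consists of all wide-sense stationary $SSub_\varphi(\Omega)$ processes with spectrum in $(-\Lambda,\Lambda)$ and $C_X(\mathbf EX(0)^2)^{1/2}\le\tau$.

Thus $\mathcal S\subset\mathcal K_1$, and $\mathcal S$ is the class studied in [8]. For $u>0$ put

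$$\Pi_\varphi(u)=\min\Big\{1,\ \inf_{\lambda>0}\frac{e^{\varphi(\lambda)}-1}{\cosh\lambda u-1}\Big\}.$$

**Lemma 5.** *Suppose that a random variable $\xi$, not necessarily centered, satisfies*

$$\mathbf E\cosh\lambda\xi\le e^{\varphi(\tau\lambda)}\qquad\text{for all }\lambda>0.\tag{10}$$

*Then $\mathbf P\{|\xi|\ge\tau u\}\le\Pi_\varphi(u)$. Moreover, there is $c_\varphi>0$ such that*

$$c_\varphi e^{-\varphi^*(u)}\le\Pi_\varphi(u)\le2e^{-\varphi^*(u)},\qquad u>0.\tag{11}$$

*Proof.* The first claim is Markov's inequality for $\cosh(\lambda\xi/\tau)-1$.

For $a,b>1$ we have $\min\{1,(a-1)/(b-1)\}\le a/b$. Hence $\Pi_\varphi(u)\le2e^{\varphi(\lambda)-\lambda u}$ for every $\lambda>0$, which gives the upper bound in (11).

For the lower bound, first let $\lambda\ge1$. Then $e^{\varphi(\lambda)}-1\ge(1-e^{-\varphi(1)})e^{\varphi(\lambda)}$, while $\cosh\lambda u-1\le e^{\varphi(\lambda)+\varphi^*(u)}$. For $\lambda\le1$, Condition Q gives $e^{\varphi(\lambda)}-1\ge c_1\lambda^2$ with $c_1>0$, while $\cosh\lambda u-1\le\lambda^2e^u\le\lambda^2e^{\varphi(1)+\varphi^*(u)}$. ∎

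Every $\xi$ with $\tau_\varphi(\xi)\le\tau$ satisfies (10), and $G(x)=\cosh(\lambda\sqrt x)$ is admissible. Consequently, for $X\in\mathcal K_1$, the variable $Z_T$ of Theorem 1 satisfies (10).

**Example 1.** Let $0<\nu<\Lambda$, $u>0$ and $p_u=\min\{1/2,\Pi_\varphi(u)\}$. Let $(\xi_1,\xi_2)$ take each of the values $(\pm\tau u,0)$, $(0,\pm\tau u)$ with probability $p_u/2$, and the value $(0,0)$ otherwise. Put

$$X(t)=\xi_1\cos\nu t+\xi_2\sin\nu t.$$

Its covariance is $p_u\tau^2u^2\cos\nu(t-s)$. The function $\cosh\sqrt x-1$ is superadditive. Therefore, with $r=\sqrt{a^2+b^2}$,

$$\mathbf Ee^{a\xi_1+b\xi_2}=1+p_u(\cosh a\tau u-1)+p_u(\cosh b\tau u-1)\le1+p_u(\cosh r\tau u-1)\le e^{\varphi(\tau r)}.$$

So $\tau_\varphi(a\xi_1+b\xi_2)\le\tau r$, whereas $\mathbf E(a\xi_1+b\xi_2)^2=r^2\,\mathbf EX(0)^2$. Hence $X\in\mathcal S$. With probability $p_u$, its path is $\pm\tau u\sin\nu t$.

Similarly, a symmetric variable with values in $\{0,\pm u\}$ that is non-zero with probability $\Pi_\varphi(u)$ has norm at most one. Thus $\Pi_\varphi$ is the exact extremal tail.

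## 4. Approximation in $L_p([0,T])$

Theorem 1 gives $L_p$ bounds for every $\varepsilon>0$, whereas [8, Theorem 3] requires $\varepsilon$ to exceed a threshold. Write $\|\cdot\|_p$ for the norm of $L_p([0,T])$.

**Theorem 2.** *Let $1\le p<\infty$ and $0<T<N$. Put*

$$S=\begin{cases}\|\kappa_N(t)\sin\pi t\|_p,&p\le2,\\ \kappa_N(T)\,\|\sin\pi t\|_p,&p>2,\end{cases}\qquad S'=\|\kappa_{N'}(t)\sin\pi t\|_p.$$

1. *For all $X\in\mathcal K_1$ and $\varepsilon>0$, we have $\mathbf P\{\|X-X_n\|_p\ge\varepsilon\}\le\Pi_\varphi(\varepsilon/(\tau S))$.*
2. *If $T\le N-1$ and $N>\pi/(2\Lambda)$, then for every $\varepsilon>0$ some $X\in\mathcal S$ satisfies $\mathbf P\{\|X-X_n\|_p\ge\varepsilon\}\ge\min\{1/2,\Pi_\varphi(\varepsilon/(\tau S'))\}$.*

*Proof.* For $p>2$, part 1 follows from (2) and Lemma 5.

For $p\le2$, apply (5) at each point $t$ with $T$ replaced by $t$. Let $\rho$ be the probability measure on $[0,T]$ with density $|\kappa_N(t)\sin\pi t|^p/S^p$. Then

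$$\|X-X_n\|_p\le S\Big(\int Z_t^p\,\rho(dt)\Big)^{1/p}\le S\Big(\int Z_t^2\,\rho(dt)\Big)^{1/2}.$$

The last factor satisfies (10) by Jensen's inequality for $\cosh(\lambda\sqrt x)$, so Lemma 5 applies.

For part 2, take the process of Example 1 with $u=\varepsilon/(\tau S')$ and with $\nu$ from the last assertion of Lemma 4. ∎

For $p\le2$, the constants $S$ and $S'$ differ only by the shift from $N$ to $N'$. For $p>2$, their ratio tends to one when $N\to\infty$ and $T/N\to0$.

## 5. Uniform approximation

We now prove the main result for processes and use it to count the terms needed for a given accuracy and reliability.

**Theorem 3.** *Let $0<T<N$ and $\varepsilon>0$.*

1. *Every $X\in\mathcal K_1$ satisfies*

$$\mathbf P\Big\{\sup_{[0,T]}|X-X_n|\ge\varepsilon\Big\}\le\Pi_\varphi\Big(\frac\varepsilon{\tau\kappa_N(T)}\Big)\le2\exp\Big\{-\varphi^*\Big(\frac{\pi c\,(N^2-T^2)\,\varepsilon}{\tau N}\Big)\Big\}.$$

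2. *If $T\ge1/2$ and $N>\pi/(2\Lambda)$, then some $X\in\mathcal S$ satisfies*

$$\mathbf P\Big\{\sup_{[0,T]}|X-X_n|\ge\varepsilon\Big\}\ge\min\Big\{\frac12,\ \Pi_\varphi\Big(\frac\varepsilon{\tau\kappa_{N'}(T)}\Big)\Big\}.$$

*Proof.* Part 1 follows from (2) and Lemma 5, applied to $Z_T$.

For part 2, let $t^*$ be the largest point of $\frac12+\mathbb Z$ in $[0,T]$. Then $T-1<t^*\le N-1$ and $|\sin\pi t^*|=1$. For the frequency $\nu$ in the last assertion of Lemma 4,

$$k_\nu(t^*)\ge\kappa_{N+5c^{-3}}(t^*)\ge\kappa_{N'}(T).\tag{12}$$

Take the process of Example 1 with $u=\varepsilon/(\tau\kappa_{N'}(T))$. With probability $p_u$ its path is $\pm\tau u\sin\nu t$, and then the error at $t^*$ is at least $\varepsilon$ in absolute value. ∎

*Remark 2.* For $X\in\mathcal S$, $z=T^2/n^2<1$ and $0<\theta<1$, the bound of [8, Theorem 7] is an entropy factor times $\exp\{-\varphi^*((1-\theta)\varepsilon/(\tau D_n))\}$, where

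$$D_n=\frac1n\Big(\frac{4T}{\pi(1-z)}+\frac{4(z+1+1/n)}{\pi(1-z)^2(1-\Lambda/\pi)}\Big).$$

The constant is printed in [8] without the square root that its proof produces; we compare with the version given by the proof. Since $c\ge1-\Lambda/\pi$, we have $\kappa_N(T)\le(\pi n(1-z)(1-\Lambda/\pi))^{-1}$. Therefore

$$D_n\ge\big(4+4(1-\Lambda/\pi)T\big)\,\kappa_N(T).$$

For Gaussian processes, $\Pi_\varphi$ can be replaced by the normal tail itself. Let $g$ be a standard normal variable.

**Corollary 1.** *Let $X$ be a centered bandlimited Gaussian process with $\sup_t\mathbf EX(t)^2\le\tau^2$. If $0<T<N$ and $\varepsilon\ge\frac54\tau\kappa_N(T)$, then*

$$\mathbf P\Big\{\sup_{[0,T]}|X-X_n|\ge\varepsilon\Big\}\le\mathbf P\Big\{|g|\ge\frac\varepsilon{\tau\kappa_N(T)}\Big\}.$$

*If also $T\ge1/2$ and $N>\pi/(2\Lambda)$, some stationary process of this kind satisfies the opposite inequality with $N'$ in place of $N$, for all $\varepsilon>0$.*

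*Proof.* We use the following theorem of Székely and Bakirov [13]. If $Q$ is a positive semidefinite quadratic form in centered Gaussian variables with $\mathbf EQ=1$, then $\mathbf P\{Q>x\}\le\mathbf P\{g^2>x\}$ for $x\ge1.54$.

The variable $Z_T$ is the norm of a centered Gaussian element of $L_2(\mu_T)$, and $\mathbf EZ_T^2\le\tau^2$ by (3). Hence $Z_T^2/\tau^2$ is distributed as $\sum_ia_ig_i^2$, with independent standard normal $g_i$, $a_i\ge0$ and $\sum_ia_i\le1$. The quoted inequality extends to this sum by rescaling and monotone convergence. Let $x$ increase to $(\varepsilon/(\tau\kappa_N(T)))^2\ge25/16>1.54$ and use (2).

For the lower bound, take $X(t)=\tau(g_1\cos\nu t+g_2\sin\nu t)$. By (12), its error at $t^*$ is a centered normal variable with standard deviation at least $\tau\kappa_{N'}(T)$. ∎

**Definition 4** [8]. The sum $X_n$ has uniform *accuracy* $\varepsilon$ and *reliability* $1-\delta$ on a set if the supremum of $|X-X_n|$ over that set exceeds $\varepsilon$ with probability at most $\delta$.

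**Theorem 4.** *Let $T\ge1/2$, $\varepsilon>0$ and $0<\delta<1/2$. Put*

$$q=\inf_{\lambda>0}\frac1\lambda\operatorname{arcosh}\Big(1+\frac{e^{\varphi(\lambda)}-1}\delta\Big),\qquad A=\frac{\tau q}{2\pi c\,\varepsilon},\qquad N_*=A+\sqrt{A^2+T^2}.$$

1. *If $N>N_*$, then $X_n$ has accuracy $\varepsilon$ and reliability $1-\delta$ on $[0,T]$ for every $X\in\mathcal K_1$.*
2. *If $\max\{T,\pi/(2\Lambda)\}<N<N_*-6c^{-3}$, this fails for some $X\in\mathcal S$.*

*For $\delta\le1/5$, both statements hold for the Gaussian class of Corollary 1, with $q$ defined by $\mathbf P\{|g|>q\}=\delta$.*

*Proof.* If $u>q$, then $\Pi_\varphi(u)<\delta$ by the definition of $q$. If $0<u<q$, then $\cosh\lambda u-1\le(u/q)(\cosh\lambda q-1)$, so $\Pi_\varphi(u)\ge\min\{1,q\delta/u\}>\delta$.

For $x>T$, the difference $\varepsilon/(\tau\kappa_x(T))-q$ has the sign of $x^2-2Ax-T^2$, which is the sign of $x-N_*$. Apply part 1 of Theorem 3 with $x=N$ and part 2 with $x=N'$. In the Gaussian case use Corollary 1, noting that $q>5/4$ when $\delta\le1/5$. ∎

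The gap $6c^{-3}$ does not depend on $T$, $\varepsilon$, $\delta$, $\tau$ or $\varphi$.

**Example 2.** Take a stationary Gaussian process with $\tau=1$ and $\Lambda=3\pi/4$, and let $T=100$ and $\varepsilon=\delta=0.1$. Then $A\approx6.84$ and $N_*\approx107.07$, so $n=107$ suffices. The bound in Remark 2 can be at most $\delta$ only if $\varepsilon/D_n\ge\sqrt{2\ln10}$. Since $D_n\ge400/(\pi n)$, it requires $n>2700$.

## 6. Uniform approximation of random fields

For $X\in\mathcal K_d$, let

$$X_n(t)=\sum_{k\in\{-n,\dots,n\}^d}X(k)\prod_{j=1}^d\frac{\sin\pi(t_j-k_j)}{\pi(t_j-k_j)}.$$

When $d\ge2$ an entropy term is unavoidable, but it involves only $d-1$ of the variables.

Below, $J$ runs over the non-empty subsets of $\{1,\dots,d\}$. Let $R_j$ denote $R$ acting in the $j$th variable, and put $R_J=\prod_{j\in J}R_j$. Since $X_n=\prod_j(I-R_j)X$,

$$X-X_n=\sum_J(-1)^{|J|+1}R_JX.\tag{13}$$

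For $s\in\mathbb R^J$, let $U_s^J$ apply $U_{s_j}$ in each variable $j\in J$. By Lemma 2, used one variable at a time, $U_s^J$ maps $B_\Lambda^d$ into $B_\Lambda^{d-|J|}$ without increasing the norm, where $B_\Lambda^0=\mathbb R$. In particular, by (4),

$$|R_Jf(t)|\le\|f\|_\infty\prod_{j\in J}\kappa_N(t_j),\qquad f\in B_\Lambda^d,\quad t\in(-N,N)^d.\tag{14}$$

**Theorem 5.** *Let $X\in\mathcal K_d$, $h>0$, $0<\delta<1$, and $Q=\prod_j[a_j,b_j]$ with $0\le a_j\le b_j<N$. Put $V_J=\prod_{i\notin J}(1+(b_i-a_i)/h)$. With probability at least $1-\delta$,*

$$\sup_Q|X-X_n|\le\tau e^{(d-1)\Lambda h/2}\sum_J\psi\Big(\ln\frac{2^{d+1}V_J}\delta\Big)\prod_{j\in J}\kappa_N(b_j).$$

*Proof.* Fix $J$. Put $k=d-|J|$ and $x=(t_i)_{i\notin J}$, and let $\|\cdot\|$ be the $L_2$ norm in $s$ with respect to $\bigotimes_{j\in J}\mu_{b_j}$. Apply (4) in each variable $j\in J$, and then the Cauchy–Schwarz inequality as in the proof of (5). This gives

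$$|R_JX(t)|\le\|U_s^JX(x)\|\prod_{j\in J}\kappa_N(b_j),\qquad t\in Q.$$

Cover the range of $x$ by at most $V_J$ cubes of side $h$. On a cube with center $x_0$, Taylor's expansion yields

$$\sup_x\|U_s^JX(x)\|\le\sum_{\alpha\in\mathbb Z_+^k}\frac{(\Lambda h/2)^{|\alpha|}}{\alpha!}\,Z^{(\alpha)},\qquad Z^{(\alpha)}=\Lambda^{-|\alpha|}\,\|\partial^\alpha U_s^JX(x_0)\|.$$

By Bernstein's inequality, the functionals $f\mapsto\Lambda^{-|\alpha|}\partial^\alpha U_s^Jf(x_0)$ satisfy the hypotheses of Lemma 3. As in Theorem 1, each $Z^{(\alpha)}$ therefore satisfies (10).

The coefficients of the series sum to $e^{k\Lambda h/2}$. By convexity, the series divided by this number also satisfies (10). By Lemma 5, the series exceeds $\tau e^{k\Lambda h/2}\psi(\ln(2^{d+1}V_J/\delta))$ with probability at most $\delta/(2^dV_J)$. Sum these probabilities over the cubes and over $J$, and use (13). ∎

Let $\varepsilon_d(n,T,\delta)$ be the infimum of those $\varepsilon$ for which $X_n$ has accuracy $\varepsilon$ and reliability $1-\delta$ on $[0,T]^d$ for every $X\in\mathcal K_d$.

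**Theorem 6.** *Fix $d\ge1$, $\Lambda$, $\varphi$ and $\tau$. Let $(n,T,\delta)$ run through any sequence with $T\ge1/2$, $0<\delta<1$,*

$$m:=N-T\to\infty\qquad\text{and}\qquad T^{d-1}/\delta\to\infty.$$

*Then, with $\ell=\min\{m,T\}$,*

$$\varepsilon_d(n,T,\delta)=(1+o(1))\,\tau\,\kappa_N(T)\max_{1\le r\le d}\ r\,\psi\Big(\ln\frac{T^{d-r}\ell^{\,r-1}}\delta\Big).\tag{15}$$

*The same formula holds if only strictly stationary fields in $\mathcal K_d$ are admitted.*

*Proof.* Write $\kappa=\kappa_N(T)$, $L_r=\ln(T^{d-r}\ell^{r-1}/\delta)$ and $E=\tau\kappa\max_rr\psi(L_r)$. We have $(2\pi cm)^{-1}\le\kappa\le(\pi cm)^{-1}$, so $\kappa\to0$. Also $L_1\ge\dots\ge L_d\to\infty$: indeed $L_1\to\infty$ by assumption, and $L_d\ge\min\{L_1,(d-1)\ln m\}$ when $d\ge2$. All estimates below are meant sufficiently far along the sequence, with constants that do not vary along it.

*Upper bound.* Fix $h>0$ and $K>1$. Split $[0,T]$ into $I_1=[\max\{0,T-Km\},T]$ and, if $T>Km$, the interval $I_0=[0,T-Km]$. The length of $I_1$ is at most $K\ell$, and $\kappa_N\le2\kappa/K$ on $I_0$.

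Apply Theorem 5, with $\delta/2^d$ in place of $\delta$, to each of the at most $2^d$ products of these intervals. For a box with $r\ge0$ sides equal to $I_1$, the terms in the sum over $J$ are of three kinds.

* If $J=\{j\}$ and the $j$th side is $I_1$, the term is at most $\kappa\psi(L_r+C)$. There are $r$ such terms.
* If $J=\{j\}$ and the $j$th side is $I_0$, the term is at most $(2\kappa/K)\psi(L_1+C)$.
* If $|J|\ge2$, the term is at most $\kappa^2\psi(L_1+C)$.

Since $\tau\kappa\psi(L_1)\le E$, relation (9) gives

$$\limsup\varepsilon_d/E\le e^{(d-1)\Lambda h/2}(1+2d/K).$$

Let $h\to0$ and $K\to\infty$.

*Lower bound, reductions.* It is enough to argue along subsequences. So we may assume that a fixed $r$ attains the maximum in $E$, and that one of the following cases holds:

(a) $d=1$, or $T$ is bounded;

(b) $d\ge2$, $T\to\infty$, and either $m/T\to0$ or $\inf m/T>0$.

In case (a), and in case (b) with $\inf m/T>0$, we have $L_1-L_d=O(1)$, so $r=d$ by (9). Thus $r<d$ implies $m/T\to0$.

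Fix $0<\eta<1/(5d)$. Choose $\nu_0\in(0,\Lambda)$ with $\nu_0/\pi$ irrational and $c/\cos(\nu_0/2)>1-\eta$. Choose $\nu=\nu_n\to\nu_0$ with $\cos\nu N=0$. By (8),

$$k_\nu(t)\ge(1-2\eta)\kappa\qquad\text{for }t\in I:=[\max\{0,T-\eta m\},T].$$

Call $f\in B_\Lambda^d$ with $\|f\|_\infty\le1$ *good* if there is a point $t\in[0,T]^d$ such that:

(i) $t_1,\dots,t_r\in I$ and $\sin\pi t_1=\dots=\sin\pi t_r\in\{-1,1\}$;

(ii) for each $j\le r$, the function $x\mapsto f(t_1,\dots,t_{j-1},x,t_{j+1},\dots,t_d)$ differs from $\sin\nu x$ by at most $2\eta$ on $\mathbb R$;

(iii) $\kappa_N(t_j)\le\eta\kappa$ for $j>r$.

For a good $f$ and $j\le r$, Lemmas 2 and 4 show that the numbers $R_jf(t)$ have a common sign and modulus at least $(1-4\eta)\kappa$. Bounding the other terms of (13) by (14), we get

$$|f(t)-f_n(t)|\ge r(1-4\eta)\kappa-(d-r)\eta\kappa-2^d\kappa^2\ge(r-5d\eta)\kappa.\tag{16}$$

We shall construct a number $p\in(0,1]$ and a strictly stationary random trigonometric polynomial $f$, with frequencies in $(-\Lambda,\Lambda)^d$ and $|f|\le1$, such that

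$$p\,\mathbf P\{f\text{ is good}\}>\delta,\qquad p\,\mathbf E|f(0)|\le Ce^{-L_r}.\tag{17}$$

To see that this suffices, let $\xi$ be independent of $f$, equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. The field $X=\tau u\xi f$ is centered, bandlimited and strictly stationary. Since $|f|\le1$, convexity gives

$$\mathbf Ee^{\lambda X(x)}\le1+p\,\mathbf E|f(0)|\,(\cosh\lambda\tau u-1).$$

So $X\in\mathcal K_d$ as soon as $p\,\mathbf E|f(0)|\le\Pi_\varphi(u)$. By (11) and (17), this holds for $u=\psi(L_r-C)$ with a suitable $C$.

By (16) and (17), the uniform error of $X$ is at least $\tau u(r-5d\eta)\kappa$ with probability greater than $\delta$. Hence $\liminf\varepsilon_d/E\ge1-5d\eta$ by (9), and $\eta$ is arbitrary.

*Construction in case (a).* Here $r=d$, $\delta\to0$ and $\delta\le Ce^{-L_d}$. Take

$$f(x)=\sin(\nu(x_1+\dots+x_d)+\theta),\qquad p=2\pi\delta/\eta,$$

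with $\theta$ uniform on $[0,2\pi)$. Let every $t_j$ be the point $t^*$ from the proof of Theorem 3; it lies in $I$. Then $f$ is good whenever $\theta+(d-1)\nu t^*$ is within $\eta$ of $2\pi\mathbb Z$. This event has probability $\eta/\pi$, so (17) holds.

*Construction in case (b).* We confine the same plane wave to the neighborhood of a randomly placed family of lines.

The multiples of $2\nu_0$ are dense modulo $2\pi$, so finitely many consecutive ones form an $\eta/(2d)$-net. The corresponding multiples of $\nu_0$'s approximants, namely those of $2\nu$, eventually form an $\eta/d$-net. Hence there is a fixed $W$ with the following property: for any angle, every interval of length $W$ contains a point $t\in\frac12+2\mathbb Z$ with $\nu t$ within $\eta/d$ of that angle modulo $2\pi$. Fix $\sigma>0$ with $d\sigma W\le\eta$ and $\nu_0+d\sigma<\Lambda$.

Put $\Delta_i=[T-\eta\ell,T]$ for $i\le r$ and $\Delta_i=[0,T/2]$ for $i>r$. Let $P_i$ be half the length of $\Delta_i$, so that $P_i\to\infty$. Define the normalized Fejér kernels

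$$\beta_i(x)=\Big|\frac1{M_i}\sum_{k=0}^{M_i-1}e^{2\pi\mathrm ikx/P_i}\Big|^2,\qquad M_i=\Big\lceil\frac{\sigma P_i}{2\pi}\Big\rceil.$$

Each $\beta_i$ is $P_i$-periodic, takes values in $[0,1]$, and has frequencies in $[-\sigma,\sigma]$. Its mean is $1/M_i\le2\pi/(\sigma P_i)$. Since $\beta_i(0)=1$, Bernstein's inequality gives $\beta_i(x)\ge1-\sigma|x|$. Set

$$b_j(x)=\prod_{i\ne j}\beta_i(x_i),\qquad b=1-\prod_{j\le r}(1-b_j),\qquad f(x)=b(x-\zeta)\sin(\nu(x_1+\dots+x_d)+\theta).$$

Here $\zeta$ is uniform on $\prod_i[0,P_i)$, $\theta$ is uniform on $[0,2\pi)$, and the two are independent.

The field $f$ is strictly stationary and $|f|\le1$. In each variable its frequencies have modulus at most $\nu+d\sigma<\Lambda$. Since $b\le\sum_{j\le r}b_j$,

$$\mathbf E|f(0)|\le\sum_{j\le r}\prod_{i\ne j}\frac{2\pi}{\sigma P_i}\le\frac C{\ell^{\,r-1}T^{d-r}}.$$

We claim that every realization of $f$ is good. The left half of $\Delta_i$ contains a point $y_i\equiv\zeta_i\pmod{P_i}$, and $[y_i,y_i+W]\subset\Delta_i$. In this interval choose $t_i\in\frac12+2\mathbb Z$ with $\nu t_i$ within $\eta/d$ of $-\theta/(d-1)$ modulo $2\pi$.

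Condition (i) is clear. Condition (iii) holds because $r<d$ implies $m/T\to0$, and then $\kappa_N(T/2)=o(\kappa)$. For (ii), let $j\le r$. On the whole line through $t$ in the $j$th direction,

$$1\ge b(x-\zeta)\ge b_j(t-\zeta)\ge(1-\sigma W)^{d-1}\ge1-\eta.$$

Moreover, the phase $\theta+\nu\sum_{i\ne j}t_i$ is within $\eta$ of $2\pi\mathbb Z$. Together these give (ii). Thus (17) holds with $p=\min\{1,2\delta\}$. ∎

The index $r$ in (15) counts the coordinates that lie near the end of the window. Each of them adds one term to the error, but may reduce the number of places where a large value can occur.

**Example 3.** Let $d\ge2$, let $\delta$ be fixed, and let $\varphi(x)=|x|^\alpha/\alpha$ with $1<\alpha\le2$ and $1/\alpha+1/\gamma=1$. Then $\psi(L)=(\gamma L)^{1/\gamma}$. If $T\to\infty$ and $T/N\to x<1$, the maximum is attained at $r=d$, and

$$\varepsilon_d\sim\frac{\tau d\,(\gamma(d-1)\ln T)^{1/\gamma}}{\pi c\,(1-x^2)\,N}.$$

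If instead the margin is thin, so that $m\to\infty$ and $\ln m=o(\ln T)$, then

$$\varepsilon_d\sim\frac{\tau(\gamma\ln T)^{1/\gamma}}{2\pi c\,m}\max_{1\le r\le d-1}r\,(d-r)^{1/\gamma}.$$

The maximizing $r$ is an integer adjacent to $d\gamma/(\gamma+1)$. For sub-Gaussian fields on $\mathbb R^3$ it is $r=2$, so the worst-case error is produced near the edges of the cube.

## 7. Conclusions

For oversampled bandlimited processes and $T<N$, the uniform error of the WKS sum on $[0,T]$ obeys the tail bound of a single φ-sub-Gaussian variable of norm $\tau\kappa_N(T)$. In the range covered by Theorem 4, this determines the worst-case number of terms up to an additive constant. For fields, formula (15) gives the worst-case accuracy with its exact leading constant under the growth conditions of Theorem 6.

The following questions are not settled here:

* the best constant in (15) for Gaussian or strictly φ-sub-Gaussian fields with $d\ge2$, since our extremal fields are non-Gaussian and only their one-dimensional norms are controlled;
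* the exact $L_p$ constant for $p>2$ when $T$ is comparable with $N$;
* bounds of the same precision for irregular sampling, or uniformly as $\Lambda\to\pi$.
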